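# Nearly Tight Bounds on the Minimal Committee without the General Position Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—The size $q$ of the minimal committee is studied for a system of $m$ strict homogeneous linear inequalities, no two of which have proportional left-hand sides. Let $\alpha$ be the largest ratio of the cardinality of a subsystem to its rank. It is shown that $q=O(\alpha\ln(em/\alpha))$ and that a committee of this size can be found in expected polynomial time. For every such system, reversing some of the inequalities forces $q\ge\alpha/\log_2(e\alpha)$. Further, for every $k\le m$, one can find in polynomial time a subsystem of rank at most $k$ whose minimal committee size is within $O((m/k)\ln(ek))$ of $q$. This additive error is optimal up to the logarithm. As an application, the number of hidden threshold units that a two-layer perceptron needs to realize all partitions of an arbitrary finite point set is determined up to logarithmic factors.

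## INTRODUCTION

This work concerns the number of members that a committee of an inconsistent system of linear inequalities must have. A committee is a sequence of vectors such that every inequality is satisfied by a majority of them. In optimization, it serves as a generalized solution of the system. In pattern recognition, it is a two-layer perceptron whose output unit takes a simple majority vote.

Khachai [1] proved that finding a minimal committee is *NP*-hard. The corresponding separation problem remains hard in every fixed dimension greater than one [2]. Efficient methods therefore rely on constructive upper bounds for the committee size.

Two such bounds are classical. By Mazurov's theorem [3, 4], $m$ inequalities that admit a committee admit one with at most $m$ members. If the system has $n$ unknowns and is in general position, about $m/(n-1)$ members suffice [5, 6]; for perceptrons, the analogous result is due to Baum [7]. Later constructions for learning a finite sample also assume general position or a separation of the points [8–10]. However, Boolean, sparse, and lattice data are typically far from general position.

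For degenerate systems, the best general estimate known to us is the one recorded in [1, Proposition 5]. If all subsystems of rank $k$ have committees of size $s$, then the system has a committee of size about $s\cdot m/k$. For $s\ge k$, this is no better than Mazurov's bound.

We show that the product can be replaced by the sum
$$s+O\big((m/k)\ln(ek)\big).$$
Thus, up to the logarithm, a system can need more members than a generic system of rank $k$ only because one of its subsystems of rank at most $k$ already does. We also show that the role of the ratio $m/n$ for an arbitrary system is played by its density $\alpha$, the largest ratio of the cardinality of a subsystem to its rank. A similar quantity governs polynomial interpolation in the Segre bound of Nagel and Trok [11].

Several ingredients of the proof are known. Pairs of almost opposite members go back to [3, 7]. The accumulation of votes is boosting with abstention [12]; multiplicative weights were applied to committees in [8]. The change of coordinates in Lemma 2 is that of Barthe and Forster [13, 14], and its use for counting dependent triples comes from quantitative Sylvester–Gallai theory [15, 16]. The new ingredient is a random procedure that selects many of the given vectors while spanning few of the others.

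The paper has four sections. The first fixes the notation and recalls the known bounds. The second describes and analyzes the random procedure. The third derives the upper and lower bounds on the minimal committee. The fourth transfers them to affine separation committees and perceptrons.

## 1. STATEMENT OF THE PROBLEM

Let nonzero vectors $a_1,\dots,a_m\in\mathbb R^n$ be given. In statements about algorithms, they are rational. Consider the system
$$(a_j,x)>0\qquad (j\in\mathbb N_m=\{1,\dots,m\}).\tag{1}$$
The *vote* of a sequence $Q=(x^1,\dots,x^l)$ on the $j$th inequality is
$$v_j(Q)=|\{i:(a_j,x^i)>0\}|-|\{i:(a_j,x^i)\le0\}|.$$
The sequence is a *committee* if all its votes are positive. Votes add when sequences are concatenated.

**The Minimal Committee Problem of a System of Linear Inequalities (MCLE):**

*Given system (1), construct a committee with as few members as possible.*

If two of the vectors $a_j$ are negatively proportional, there is no committee. If two are positively proportional, one can be deleted. We therefore assume throughout that **no two of the vectors $a_j$ are proportional**.

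For $J\subseteq\mathbb N_m$, let $r(J)$ be the rank of the subsystem $J$, and let $q(J)$ be the size of its minimal committee. We put $q(\emptyset)=0$ and $q=q(\mathbb N_m)$. The number $q$ is odd, since any member can be removed from a committee of even size. The *density* of the system is
$$\alpha=\max_{J\ne\emptyset}\frac{|J|}{r(J)}.\tag{2}$$
Clearly, $\max(1,m/n)\le\alpha\le m$.

The next two theorems are quoted for comparison only.

**Theorem 1** ([3, 4]). The inequality $q\le m$ holds.

**Theorem 2** ([5]; see [1, Proposition 5]). Let $0<k<r(\mathbb N_m)$, and let $q(J)\le s$ whenever $r(J)=k$. Then
$$q\le 2s\left\lceil\frac{\lfloor (m-1)/2\rfloor}{k}\right\rceil+1 .$$

We shall use the following theorem of Edmonds.

**Theorem 3** ([17]). Let $\nu$ be a natural number. A finite family of vectors can be split into $\nu$ linearly independent subfamilies if and only if the cardinality of every subfamily is at most $\nu$ times its rank.

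Our committees are built from the following pairs.

**Lemma 1.** Let the vectors $a_i$, $i\in I$, be linearly independent, and let $F$ be their span. One can construct in polynomial time a pair of vectors whose vote is $2$ for $j\in I$ and $0$ whenever $a_j\notin F$. Its remaining votes are $\pm2$.

**Proof.** Choose $w$ with $(a_i,w)=1$ for $i\in I$. Choose $u\in F^\perp$ with $(a_j,u)\ne0$ for all $a_j\notin F$. If $u^1,\dots,u^d$ is a basis of $F^\perp$, one can take $u=\sum_l t^{l-1}u^l$ for a suitable natural $t\le mn$. The required pair is $(w+Mu,\,w-Mu)$, where $M$ exceeds all the ratios $|(a_j,w)|/|(a_j,u)|$ with $a_j\notin F$. The lemma is proved.

In general position, any $n-1$ of the vectors span no others, and Lemma 1 gives $q=O(m/n)$ for $m\ge n>1$. In a degenerate system, a pair may harm many more inequalities than it helps. The next section deals with this difficulty.

## 2. A RANDOM SUBSPACE CONTAINING FEW UNSELECTED VECTORS

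Fix a subspace $U_0\subseteq\mathbb R^n$ and put $J_1=\{j:a_j\notin U_0\}$. Let $\lambda$ be a natural number such that
$$|\{j\in J_1:a_j\in U\}|\le\lambda\dim(U/U_0)\quad\text{for every subspace }U\supseteq U_0.\tag{3}$$
For $U_0=\{0\}$, this means that $\lambda\ge\alpha$. Put
$$\theta=\frac1{12000\,\lambda}.$$

**Theorem 4.** Let condition (3) hold, and let weights $\mu_j\ge0$, $j\in J_1$, be given. There is a polynomial-time random procedure that selects a set $I\subseteq J_1$ with the following properties, where $F$ denotes the span of the selected vectors.

(1) The selected vectors are linearly independent modulo $U_0$.

(2) For every $j\in J_1$, we have $\mathsf P(a_j\in F)\le\theta$.

(3) The selected weight satisfies $\ \mathsf E\sum_{j\in I}\mu_j\ge\frac56\,\theta\sum_{j\in J_1}\mu_j$.

The proof occupies the rest of this section.

### 2.1. The Selection Procedure

We renumber the inequalities so that $J_1=\{1,\dots,m_1\}$ and $\mu_1\ge\dots\ge\mu_{m_1}$. In this section, all indices belong to $J_1$.

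Let $G$ be a subspace. Two indices $i,j$ are *$G$-parallel* if $a_i,a_j\notin G$ and $a_j\in G+\mathbb Ra_i$. This is an equivalence relation on the indices whose vectors lie outside $G$. The least index of each class is called a *$G$-leader*. Since no two vectors are proportional, every index is a $\{0\}$-leader.

The procedure starts with $F_1=\{0\}$ and performs steps $b=1,\dots,m_1$. Write $G_b=F_b+\mathbb Ra_b$.

- Step $b$ is *active* if $b$ is an $F_b$-leader and $a_b\notin F_b+U_0$.
- At an active step, the index $b$ is *selected* with probability $\theta$, using an independent coin.
- If $b$ is selected, then $F_{b+1}=G_b$. In all other cases, $F_{b+1}=F_b$.

The result is the set $I$ of selected indices and the subspace $F=F_{m_1+1}$. Property (1) of Theorem 4 is immediate.

We verify property (2). Say that $j$ is *at risk* at step $b$ if this step is active and $j$ is $F_b$-parallel to $b$; the case $j=b$ is included. The vector $a_j$ can enter $F$ only through a selection at such a step.

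Suppose that $j$ is at risk at two steps $b'<b$. Then $b'$ is $F_{b'}$-parallel to $j$, and $a_j\notin F_b$. Hence $b'$ is $F_b$-parallel to $j$, and therefore to $b$. This is impossible, because $b$ is an $F_b$-leader. Thus, $j$ is at risk at most once. Whether it is at risk at a step is determined before that step's coin is tossed, so $\mathsf P(a_j\in F)\le\theta$.

For property (3), we must show that most steps are active.

### 2.2. An Auxiliary Graph

**Lemma 2.** Let $y_j$, $j\in Y$, be a finite family of nonzero vectors in a real finite-dimensional space. Suppose that the cardinality of every subfamily is at most $\nu$ times its rank, where $\nu$ is a natural number. Then there is a graph on $Y$ with degrees at most $8\nu$ such that

(a) any two proportional vectors are adjacent;

(b) among any three vectors of total rank at most two, some two are adjacent.

**Proof.** Fix a Euclidean structure. For an invertible operator $T$ of norm at most one, put
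$$\Psi(T)=\sum_{j\in Y}\ln|Ty_j|^2-\nu\ln\big((\det T)^2\big) .$$
By Theorem 3, the family splits into $\nu$ independent subfamilies. Let $S$ be one of them, and let $\operatorname{vol}$ denote the volume of the parallelepiped spanned by a family of vectors. All singular values of $T$ are at most one, so
$$\prod_{j\in S}|Ty_j|\ge\operatorname{vol}(Ty_j:j\in S)\ge|\det T|\operatorname{vol}(y_j:j\in S).$$
Hence $\Psi$ is bounded below. Choose $T$ with $\Psi(T)\le\inf\Psi+1/4$, and put $u_j=Ty_j/|Ty_j|$.

Let $v$ be a unit vector. Let $T'$ be $T$ followed by the operator that multiplies $v$ by $1/\sqrt2$ and fixes $v^\perp$. Then
$$-\frac14\le\Psi(T')-\Psi(T)=\sum_j\ln\Big(1-\frac{(u_j,v)^2}{2}\Big)+\nu\ln2\le-\frac12\sum_j(u_j,v)^2+\nu\ln2 .$$
Consequently,
$$\sum_j(u_j,v)^2\le2\nu\ln2+\tfrac12\le2\nu .$$

Join distinct $i$ and $j$ when $|(u_i,u_j)|\ge1/2$. Taking $v=u_i$ shows that the degree of $i$ is at most $8\nu$. Property (a) is clear. Property (b) holds because, among three lines through the origin of a plane, some two form an angle of at most $\pi/3$. The lemma is proved.

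### 2.3. The Number of Active Steps

Fix $p\le m_1$ and consider only indices and steps in $\mathbb N_p$. At an active step $b$, the vector of every other $F_b$-leader lies outside $G_b$. Thus, $G_b$-parallelism partitions the $F_b$-leaders in $\mathbb N_p\setminus\{b\}$ into classes. We call them the *blocks* of step $b$.

Step $b$ *threatens* $j$ if $j$ belongs to one of its blocks and is not the least element of that block. These are exactly the $F_b$-leaders in $\mathbb N_p\setminus\{b\}$ that are not $G_b$-leaders. Indeed, if $j$ is $G_b$-parallel to some $i<j$, then the $F_b$-leader of the class of $i$ is a smaller element of the block of $j$.

The following estimate holds for every outcome of the coin tosses.

**Lemma 3.** Let $\rho=\dim F_{p+1}$. There is a subspace $U\supseteq F_{p+1}+U_0$ such that

(1) at most $2\lambda\rho$ of the vectors $a_1,\dots,a_p$ lie in $U$;

(2) there are at most $72\lambda p$ pairs $(b,j)$ for which step $b$ threatens $j$ and $a_j\notin U$.

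**Proof.** 1. *Choice of the subspace.* Let $N(U)$ be the number of indices $j\le p$ with $a_j\in U$. Among the subspaces containing $F_{p+1}+U_0$, choose one that maximizes
$$N(U)-2\lambda\dim(U/U_0).$$
The maximum is at least $-2\lambda\rho$. By (3), it is at most $-N(U)$. This proves assertion (1).

Put $Y=\{j\le p:a_j\notin U\}$. By maximality, the images in $\mathbb R^n/U$ of the vectors indexed by $Y$ satisfy the hypothesis of Lemma 2 with $\nu=2\lambda$. Take the resulting graph and add the other indices of $\mathbb N_p$ as isolated vertices. All degrees are at most
$$\Delta=16\lambda .$$

2. *Reduction to cliques.* For a block $K$ of an active step $b$, let $K^*$ consist of the elements of $K\cap Y$ that are not adjacent to $b$.

The set $K^*$ is a clique. Indeed, if $a_b\in U$, then $G_b\subseteq U$, so the vectors of $K^*$ are proportional modulo $U$. If $a_b\notin U$, apply Lemma 2(b) to $b$ and any two elements of $K^*$.

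Moreover, if $K^*\ne\emptyset$, then $K\subseteq Y$. Otherwise, take $j\in K^*$ and $i\in K$ with $a_i\in U$. Then
$$a_j\in G_b+\mathbb Ra_i\subseteq U+\mathbb Ra_b .$$
This makes $a_j$ and $a_b$ nonzero and proportional modulo $U$. Hence $j$ is adjacent to $b$, a contradiction.

Let $d_K$ be the number of neighbors of $b$ in $K$. If $K^*=\emptyset$, at most $d_K$ elements of $K\cap Y$ are threatened. Otherwise, their number is $|K|-1=d_K+|K^*|-1$. Therefore, the number of elements of $Y$ threatened at step $b$ is at most
$$\Delta+\sum_{K:\,K^*\ne\emptyset}(|K^*|-1).\tag{4}$$

3. *Marking edges.* Go through the active steps in increasing order. At step $b$, call an edge of a clique $K^*$ *available* unless it was marked at an earlier step $b'$ adjacent to $b$. In each nonempty $K^*$, choose a maximal spanning forest of the graph of available edges, and mark its edges. If this forest has $c_K$ components, it has $|K^*|-c_K$ edges.

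We need the following fact:

(∗) If an edge $\{i,j\}$ is marked at step $b'$ and lies in a block of a later step $b$, then $b'$ is $G_b$-parallel to $i$.

To prove it, observe that $i$ and $j$ are distinct $F_{b'}$-leaders and are $G_{b'}$-parallel. Hence, for some scalars $c$ and $\gamma$,
$$a_j-ca_i-\gamma a_{b'}\in F_{b'},\qquad\gamma\ne0.\tag{5}$$
Put $W=F_b+\mathbb Ra_i+\mathbb Ra_j$. Since $i$ and $j$ are distinct $F_b$-leaders, $\dim(W/F_b)=2$. By (5), $a_{b'}\in W$ and $a_{b'}\notin F_b$. The analogous relation at step $b$ gives $a_b\in W$.

Since $b$ is an $F_b$-leader and $b'<b$, we have $a_{b'}\notin G_b$. Thus, $W=G_b+\mathbb Ra_{b'}$. As $a_i\in W\setminus G_b$, assertion (∗) follows.

4. *Every edge is marked at most three times.* Consider the steps that mark an edge $\{i,j\}$. They are pairwise nonadjacent. By (5), their vectors lie in $U+\mathbb Ra_i+\mathbb Ra_j$. Lemma 2(b) shows that at most two of these steps belong to $Y$.

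If two of them, $b'<b$, were outside $Y$, then (∗) would give $a_i\in G_b+\mathbb Ra_{b'}\subseteq U$. This contradicts $i\in Y$. The total number of markings is therefore at most $3\Delta p/2$.

5. *The forests have few components.* Fix a step $b$ and one of its nonempty cliques $K^*$. At least $(c_K-1)|K^*|/2$ edges of $K^*$ join different components of the chosen forest. Each of them is unavailable, so it was marked at an earlier step adjacent to $b$.

The edges marked at any single step form a forest, so fewer than $|K^*|$ of them lie within $K^*$. Thus, at least $(c_K-1)/2$ earlier neighbors of $b$ marked an edge within $K^*$. By (∗), each of these neighbors is $G_b$-parallel to the elements of $K$. It is therefore counted for only one block of step $b$. Hence
$$\sum_{K:\,K^*\ne\emptyset}(c_K-1)\le2\Delta .$$

Finally, write $|K^*|-1=(|K^*|-c_K)+(c_K-1)$ and sum (4) over the active steps. The result is at most
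$$\Delta p+\tfrac32\Delta p+2\Delta p=72\lambda p .$$
The lemma is proved.

**Completion of the proof of Theorem 4.** Suppose that step $j\le p$ is inactive, and let $U$ be given by Lemma 3. Either $a_j\in F_j+U_0\subseteq U$, or $j$ ceased to be a leader through a selection at a step that threatened it. Thus, at least one of three events occurs.

(i) The vector $a_j$ lies in $U$. Since $\mathsf E\rho\le\theta p$, the expected number of such $j$ is at most $2\lambda\theta p$.

(ii) The vector $a_j$ lies outside $U$, and $j$ is threatened more than $1000\lambda$ times. By Lemma 3, there are at most $0.072p$ such indices.

(iii) A selection is made at one of the first $1000\lambda$ steps that threaten $j$. Whether a step is one of these is known before its coin is tossed. The probability of this event is therefore at most $1000\lambda\theta=1/12$.

For every $p$, the expected number of inactive steps among the first $p$ is consequently at most
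$$\Big(\frac1{6000}+0.072+\frac1{12}\Big)p<\frac p6 .$$
Put $\mu_{m_1+1}=0$. Since the weights are nonincreasing, summation by parts gives
$$\sum_j\mu_j\,\mathsf P(\text{step }j\text{ is inactive})\le\sum_p(\mu_p-\mu_{p+1})\frac p6=\frac16\sum_j\mu_j .$$
Together with $\mathsf P(j\in I)=\theta\,\mathsf P(\text{step }j\text{ is active})$, this proves property (3). The theorem is proved.

## 3. THE SIZE OF THE MINIMAL COMMITTEE

We first combine the random subspaces into a sequence that wins every vote outside $U_0$ and ties every vote inside it.

**Proposition 1.** Let (3) hold with $\lambda\le m$. In expected polynomial time, one can construct a sequence $Q$ of at most $10^5\lambda\ln(em/\lambda)$ vectors such that
$$v_j(Q)\ge2\quad(j\in J_1),\qquad v_j(Q)=0\quad(j\notin J_1).$$

**Proof.** Start with the empty sequence. For the current sequence $Q$, put
$$h_j=v_j(Q)/2,\qquad\mu_j=2^{-h_j},\qquad\Phi=\sum_{j\in J_1}\mu_j .$$
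In each round, apply Theorem 4 to these weights and append the pair given by Lemma 1 for the selected set $I$. Since $F\cap U_0=\{0\}$, the votes outside $J_1$ remain zero.

The weights in $I$ are halved. The weights of the other vectors in $F$ are at most doubled, and all remaining weights are unchanged. The new value $\Phi'$ therefore satisfies
$$\Phi'\le\Phi-\frac32\sum_{j\in I}\mu_j+\sum_{j\in J_1:\,a_j\in F}\mu_j .$$
By Theorem 4, conditionally on the preceding rounds,
$$\mathsf E\Phi'\le\Big(1-\frac54\theta+\theta\Big)\Phi=\Big(1-\frac\theta4\Big)\Phi.\tag{6}$$

Initially, $\Phi\le m$. After
$$L=\lceil48000\,\lambda\ln(m/\lambda)\rceil$$
rounds, we have $\mathsf E\Phi\le\lambda$. Thus, $\Phi\le2\lambda$ with probability at least $1/2$. Restart the construction until this occurs.

For each $j\in J_1$ with $h_j\le0$, append $1-h_j$ copies of the pair from Lemma 1 for $I=\{j\}$. This pair changes only the $j$th vote, since no other vector is proportional to $a_j$. All votes in $J_1$ are now at least two.

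For every integer $h\le0$, we have $1-h\le2^{-h}$. Hence at most $2\lambda$ pairs were added in the last stage. The total length is at most
$$2L+4\lambda\le10^5\lambda\ln(em/\lambda).$$
There are $O(m)$ rounds, and each uses only sorting and linear algebra on the input vectors. The proposition is proved.

In what follows, $C=2\cdot10^5$. We have not tried to optimize this constant.

### 3.1. Bounds in Terms of the Density

For $\sigma\in\{-1,1\}^m$, consider the system $(\sigma_ja_j,x)>0$, $j\in\mathbb N_m$. Let $q^*$ be the largest minimal committee size among these $2^m$ systems. In particular, $q\le q^*$.

**Theorem 5.** If no two vectors of system (1) are proportional, then
$$\frac{\alpha}{\log_2(e\alpha)}\le q^*\le C\alpha\ln\frac{em}{\alpha}\le C\alpha\ln(en).$$
For any choice of signs, a committee with at most $C\alpha\ln(em/\alpha)$ members can be constructed in expected polynomial time.

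**Proof.** The density does not depend on the signs. For the upper bound, apply Proposition 1 with $U_0=\{0\}$ and $\lambda=\lceil\alpha\rceil\le\min(2\alpha,m)$. This number $\lambda$ is computed in polynomial time by matroid partition [17].

For the lower bound, choose $J$ of cardinality $s$ and rank $\rho$ with $s=\alpha\rho$. The family of sets $\{j\in J:(a_j,x)>0\}$, $x\in\mathbb R^n$, has VC-dimension at most $\rho$. By Sauer's lemma [18], its cardinality is at most
$$\sum_{i=0}^{\rho}\binom si\le(e\alpha)^\rho.\tag{7}$$

For each $\sigma$, take a minimal committee and perturb it slightly so that no member is orthogonal to any $a_j$. Its size and $q^*$ are both odd. By appending pairs of generic opposite vectors, we may assume that it has exactly $q^*$ members.

Now $\sigma_j=1$ if and only if most members have a positive product with $a_j$. Hence $q^*$ sets from the above family determine $\sigma$ on $J$. It follows that $2^s\le(e\alpha)^{\rho q^*}$, which is the required inequality. The theorem is proved.

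The following standard example (cf. [6]) shows that the upper bound cannot be made smaller than $\alpha$.

**Proposition 2.** Let $1\le k<m$ and $a_j=(-1)^j(1,j,\dots,j^k)$. Then every subsystem of rank at most $k$ is consistent, $\alpha=m/(k+1)$, and
$$q\ge\frac{m-1}{k}\ge\alpha .$$

**Proof.** Any $k+1$ of the vectors are linearly independent, which gives the first two assertions. For every $j<m$, some member of a committee satisfies both inequalities $j$ and $j+1$. Viewed as a polynomial of degree at most $k$, this member changes sign in the interval $(j,j+1)$. One member can do so for at most $k$ values of $j$. The proposition is proved.

For small densities, there is also a bound independent of $m$ and $n$. Its proof resembles the covering of a sparse graph by forests whose components are induced subgraphs [19].

**Proposition 3.** The inequality $q^*<4\lceil\alpha\rceil^2$ holds.

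**Proof.** Fix the signs and put $\lambda=\lceil\alpha\rceil$. Split the vectors into $\lambda$ independent sets by Theorem 3, and let $I$ be one of them. Every other vector $a_j$ in the span of $I$ has a unique expansion in $I$. Its support $S_j\subseteq I$ has at least two elements.

If the union of some of these supports has $t$ elements, then there are at most $(\lambda-1)t$ of them, counted with multiplicity, by (2). By Hall's theorem, each $S_j$ can be assigned to one of its elements so that no element receives more than $\lambda-1$ supports. Draw an arc from this element to another element of $S_j$.

All outdegrees are at most $\lambda-1$. Hence every subgraph of the underlying graph has a vertex of degree at most $2\lambda-2$, and the graph has a proper coloring with $2\lambda-1$ colors. No color class contains a support, so it spans no vector of the system except its own.

Apply Lemma 1 to every color class of every $I$. The resulting sequence has at most $2\lambda(2\lambda-1)$ members, and all its votes equal two. The proposition is proved.

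**Remark 1.** No logarithm is lost in the size of the majority. Take $U_0=\{0\}$ and $\lambda=\lceil\alpha\rceil$. By (6), some run of $L$ rounds has $\Phi\le me^{-\theta L/4}$. For large $L$, this gives $h_j\ge\theta L/4$ for all $j$. Thus, there is a committee in which every inequality is satisfied by a fraction at least $1/2+\theta/8=1/2+\Omega(1/\alpha)$ of the members. For the system of Proposition 2, counting sign changes shows that this fraction cannot exceed $1/2+1/(2\alpha)$.

**Remark 2.** Suppose that all coefficients belong to $\{-1,0,1\}$. A subsystem of rank $\rho$ then has at most $3^\rho$ inequalities. Hence $\alpha=O(m/\ln m)$ and $q=O(m\ln\ln m/\ln m)$. Suppose, in addition, that each inequality has at most three nonzero coefficients, as in the *NP*-hard class of [1, Remark 4]. Then a subsystem of rank $\rho$ involves at most $3\rho$ unknowns and has $O(\rho^3)$ inequalities. In this case, $q=O(m^{2/3}\ln m)$.

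### 3.2. Reduction to a Subsystem of Small Rank

The density ignores the directions of the inequalities. The next theorem takes them into account and gives the additive counterpart of Theorem 2.

**Theorem 6.** Let no two vectors of system (1) be proportional, and let $k\in\mathbb N_m$. One can find in deterministic polynomial time a subsystem $J_0$ of rank at most $k$ such that
$$q(J_0)\le q\le q(J_0)+C\,\frac mk\ln(ek).\tag{8}$$
Any committee of $J_0$ can be converted, in expected polynomial time, into a committee of (1) with at most $C(m/k)\ln(ek)$ additional members.

**Proof.** Put $\lambda=\lceil m/k\rceil$, and let $J_0$ minimize $\lambda r(J)-|J|$. This function is submodular, so a minimizer can be found in polynomial time [20]. Comparison with the empty set gives $r(J_0)\le m/\lambda\le k$.

Let $U_0$ be the span of $J_0$. By minimality, $J_0$ contains every $j$ with $a_j\in U_0$. For a subspace $U\supseteq U_0$, comparison with $J=\{j:a_j\in U\}$ gives
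$$|J|-|J_0|\le\lambda\big(r(J)-r(J_0)\big)\le\lambda\dim(U/U_0).$$
Thus, (3) holds.

Let $(x^1,\dots,x^l)$ be a committee of $J_0$, with $l=0$ if $J_0$ is empty. As in Lemma 1, choose $u\in U_0^\perp$ with $(a_j,u)\ne0$ for all $j\notin J_0$. Replace $x^i$ by $x^i+(-1)^iMu$, where $M$ is sufficiently large. The votes on $J_0$ do not change. On every other inequality, consecutive members disagree, so the vote is at least $-1$.

Append the sequence from Proposition 1. All votes are now positive. Since $m/k\le\lambda\le2m/k$, at most $C(m/k)\ln(ek)$ members were added. The left inequality in (8) holds because a committee of a system is a committee of each subsystem. The theorem is proved.

**Remark 3.** In Proposition 2, every subsystem $J$ of rank at most $k$ satisfies $q-q(J)\ge(m-1)/k-1$. Hence, for $m\ge3k$, the error in (8) is optimal up to a factor $O(\ln(ek))$. Theorem 2 remains better when $s$ is bounded. Estimate (8) improves its order when both $s/\ln(ek)$ and $m/k$ tend to infinity. For example, when $s$ and $k$ are about $\sqrt m$, the two bounds are $O(m)$ and $O(\sqrt m\ln m)$.

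In particular, a system that attains Mazurov's bound up to a constant factor has a subsystem of bounded rank that does the same.

**Corollary 1.** Let $0<\varepsilon\le1$ and $q\ge\varepsilon m$. Then some subsystem $J$ of rank $O(\varepsilon^{-1}\ln(e/\varepsilon))$ has $q(J)\ge\varepsilon m/2$.

**Proof.** Choose $k=O(\varepsilon^{-1}\ln(e/\varepsilon))$ with $C\ln(ek)/k\le\varepsilon/2$. If $k>m$, take the whole system. Otherwise, apply Theorem 6.

## 4. AFFINE SEPARATION COMMITTEES

Let a set $X\subset\mathbb R^n$ of $m$ distinct points be partitioned into $A$ and $B$. An *affine separation committee* is a sequence of affine functions such that most of them are positive at each point of $A$ and most are negative at each point of $B$. Let $q(A,B)$ be its least possible size, and let $q^*(X)$ be the maximum of $q(A,B)$ over all partitions. Put
$$\alpha(X)=\max_{\emptyset\ne Y\subseteq X}\frac{|Y|}{1+\dim\operatorname{aff}Y}.$$

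**Theorem 7.** For every nonempty finite set $X\subset\mathbb R^n$, with $\alpha=\alpha(X)$, the following assertions hold.

(1) We have
$$\frac{\alpha}{\log_2(e\alpha)}\le q^*(X)\le\min\Big\{C\alpha\ln\frac{em}{\alpha},\ 4\lceil\alpha\rceil^2\Big\}.$$

(2) For every $k\in\mathbb N_m$, there is an affine subspace $H$ of dimension less than $k$, possibly empty, such that every partition satisfies
$$q(A,B)\le q(A\cap H,B\cap H)+C\,\frac mk\ln(ek).$$

(3) If two-layer perceptrons with $l$ hidden threshold units and arbitrary real weights realize all partitions of $X$, then
$$2l+1\ge\frac{\alpha}{\log_2(e\alpha)} .$$

**Proof.** Affine separation committees are exactly the committees of system (1) with the vectors $(a,1)$, $a\in A$, and $-(b,1)$, $b\in B$. No two of these vectors are proportional, and their density is $\alpha(X)$. Assertion (1) follows from Theorem 5 and Proposition 3. Assertion (2) follows from Theorem 6, where the choice of $J_0$ does not depend on the signs.

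For assertion (3), take a set $Y$ attaining $\alpha(X)$, and put $s=|Y|$ and $\rho=1+\dim\operatorname{aff}Y$. By (7), the hidden layer has at most $(e\alpha)^{\rho l}$ possible restrictions to $Y$. For each of them, the output unit realizes at most $(s+1)^{l+1}$ partitions of $Y$, by Sauer's lemma. Inequality (7) also gives $s+1\le(e\alpha)^\rho$. Hence
$$2^s\le(e\alpha)^{\rho(2l+1)} .$$
The theorem is proved.

After a slight perturbation, an affine separation committee is a two-layer perceptron with unit output weights. Assertions (1) and (3) therefore determine, up to logarithmic factors, the width of such a perceptron needed to realize all partitions of any given finite set.

## CONCLUSIONS

The classical estimates for committees in general position extend to all systems with pairwise nonproportional left-hand sides. The ratio $m/n$ is replaced by the density, at the cost of a logarithmic factor. The minimal committee size is also determined, up to an additive error $O((m/k)\ln(ek))$, by one efficiently computable subsystem of rank at most $k$. We do not know whether the logarithms in these two upper bounds can be removed.
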